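# The price of locality in optimal pure state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gill-Massar bound $(d-1)/N$ is the optimal asymptotic infidelity for estimating a $d$-dimensional pure state from $N$ copies. We determine what is lost when the measurements cannot entangle the subsystems. For $n$ parties of dimensions $q_i$, let $\Lambda=\prod_i 2q_i/(q_i+1)$. The optimal asymptotic infidelity of separable measurements is $(d-1+\Delta)/N$, where $\Delta=\Theta(\Lambda)$ in the worst case and $\Delta\sim\Lambda/2$ on average as $n$ grows. For qubits the average excess is thus $\frac12(4/3)^n$. We also find the sample size at which single-qubit measurements reach the bound, up to a factor $1+o(1)$, for every state. With one round of adaptation, $N\gg2^n$ suffices. Without adaptation there is a sharp threshold at $N=e^{n+O(\sqrt n)}$, or about $d^{1.44}$, below which every separable protocol loses a constant factor.

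## I. Introduction

No measurement on $N$ copies of a random $d$-dimensional pure state achieves an average infidelity below $(d-1)/(N+d)$ [1,2]. The leading term $(d-1)/N$ is the Gill-Massar bound (GMB) [3]. It can be attained by measuring one copy at a time, and Fisher symmetric measurements (FSMs) attain it near a known state with only $2d-1$ outcomes [4].

Vargas, Delgado and Pereira [5] combined three FSMs into an adaptive protocol for an arbitrary pure state. Using a Gaussian approximation to the maximum likelihood estimator, they found that it approaches the GMB for $N\gg d^2$. Other recent work shows that projective designs [6,7] and a constant number of random bases [8,9] retain a constant fraction of the Fisher information at every state. Approximate Fisher symmetry is possible as well [7,8].

On a composite system these constructions use entangling measurements, a limitation that Ref. [5] points out. Local operations and classical communication (LOCC) are optimal for a single parameter [10], but they can lose a constant factor for several parameters [11]. For full tomography of $n$ qubits, Grewal, Gupta, He, Sen and Singhal [12] showed that Pauli measurements come within a factor $\mathrm{poly}(n)$ of the GMB. These results leave two questions open. How far from the GMB is the best local measurement? How many copies does it need before that accuracy sets in?

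We answer both. The excess over $d-1$ has a sharp growth law, set by the number of parties and almost independent of their dimensions. Adaptation does not improve this law. It does reduce the required sample size exponentially, from $e^n$ to $2^n$ for qubits. Both thresholds lie below $d^2$, and our proofs use no Gaussian approximation. They are given in full in the Supplementary Material (SM).

## II. Results

### A. Separable measurements

Let $\mathcal H=\bigotimes_{i=1}^n\mathbb C^{q_i}$, with $q_i\ge2$ and $d=\prod_iq_i$. The infidelity of an estimate is $I(\psi,\hat\psi)=1-|\langle\hat\psi|\psi\rangle|^2$. We write $\bar I(\psi)$ for its mean over the outcomes and $\langle\cdot\rangle$ for the Haar average over $\psi$.

The Fisher information $F$ of a measurement acts on the real tangent space $\psi^\perp$, where the infidelity is the squared length to leading order. The GMB states that $\operatorname{tr}F^{-1}\ge d-1$. Equality holds exactly for FSMs, for which $F=2\cdot\mathbb 1$.

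A measurement is *separable* if its elements are sums of products of positive operators. This includes all LOCC measurements. A *separable protocol* measures the copies one at a time with separable measurements, which may depend on earlier outcomes. It is *nonadaptive* if all the measurements are chosen in advance, possibly at random. The simplest example is the *random product measurement* (RPM), in which every party uses an independent Haar-random basis.

Let $\Pi$ be the projector on $\mathcal H\otimes\mathcal H$ that symmetrizes the two copies of each party. Define

$$
P(\psi)=\langle\psi\otimes\psi|\Pi|\psi\otimes\psi\rangle=2^{-n}\sum_{A\subseteq\{1,\dots,n\}}\operatorname{tr}\rho_A^2,\qquad \Lambda=\prod_{i=1}^n\frac{2q_i}{q_i+1},
$$

where $\rho_A$ is the reduced state of the parties in $A$. The quantity $P$ is the acceptance probability of the product test [13], and it equals one only for product states.

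### B. The price of locality

**Theorem 1.** *There are absolute constants $C$ and $c<1$ such that the following holds for all $n$ and all $q_i$.*

*(a) Every separable measurement satisfies $\operatorname{tr}F^{-1}\ge d-2+1/P(\psi)$. Every sequence of separable protocols satisfies*

$$
\liminf_{N\to\infty}N\langle\bar I\rangle\ge d-2+\frac{d+1}{2d}\,\Lambda .
$$

*(b) The RPM, with suitable estimators, achieves*

$$
\limsup_{N\to\infty}N\sup_\psi\bar I(\psi)\le d-1+C\Lambda,\qquad
\limsup_{N\to\infty}N\langle\bar I\rangle\le d-1+\Big(\frac12+Cc^n\Big)\Lambda .
$$

The optimal worst-case excess is therefore of order $\Lambda$ for every $n\ge2$. The optimal average excess is $\Lambda/2$, up to an exponentially small relative error. For qubits, the best separable protocol has

$$
N\langle\bar I\rangle\to 2^n+\Big(\frac12+o(1)\Big)\Big(\frac43\Big)^n ,
$$

where $o(1)$ refers to large $n$. Since $\Lambda<2^n$, a bipartite system pays only a bounded additive price, however large it is. Part (a) also shows that no entangled state admits a separable FSM.

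Both parts concern a tensor that measures the departure from Fisher symmetry. Separability confines this tensor to the range of $\Pi$, which forces it to be large (SM, Sec. II). For the RPM its squared norm never exceeds $\Lambda$.

The difficulty is that a few poorly resolved directions could still dominate $\operatorname{tr}F^{-1}$. We show that the Fisher information decays at most by a factor of about $\pi/4$ per party. Meanwhile, the number of directions that suffer this decay shrinks by a factor $3/4$ per party. Their total contribution is a series of ratio $3/\pi<1$ (SM, Sec. III).

### C. Sample size needed to attain the Gill-Massar bound

Theorem 1 takes $N\to\infty$ first. The next result concerns finite samples of $n$ qubits, with $d=2^n$.

**Theorem 2.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for $n\ge C_\delta$, single-qubit measurements achieve $\sup_\psi\bar I(\psi)\le(1+\delta)d/N$ in each of these settings:*

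*(a) with one round of adaptation and feed-forward between qubits, whenever $N\ge C_\delta\,2^n$;*

*(b) with product bases chosen in advance, whenever $N\ge e^{\,n+C_\delta\sqrt n}$.*

*Conversely, there are absolute constants $\delta_0>0$ and $C_0$ such that:*

*(c) if $C_0\,2^n\le N\le e^n$, every nonadaptive separable protocol has $\sup_\psi\bar I(\psi)\ge(1+\delta_0)d/N$.*

The range in (a) is the whole range in which a small infidelity is possible. Parts (b) and (c) locate the nonadaptive threshold at $d^{1/\ln2+o(1)}$.

The number $e^n$ appears because two random product states have squared overlap close to $e^{-n}$. Consider a small perturbation of a product state $a$. For $N\le e^n$, a constant fraction of the measurement vectors overlap $a$ less than they overlap the perturbation. The likelihood is then strongly nonlinear on the scale of the statistical error, and this costs a constant factor (SM, Sec. V). Adaptation avoids the loss by making the outcome probabilities nearly uniform.

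### D. Estimation method

The protocol of Theorem 2(a) uses a block size $k$ that depends only on $\delta$.

0. Use a small fraction of the copies to obtain a preliminary estimate $\tilde\psi$. For each of the first $n-k$ qubits, and each history of earlier outcomes, choose a basis whose two outcomes are equally likely in $\tilde\psi$. Such decision-tree bases were used for certification in Ref. [14].
1. On most of the copies, measure the first $n-k$ qubits along this tree and apply the RPM to the rest. For each outcome string, estimate the conditional $k$-qubit state using Theorem 1(b).
2. Use the remaining copies to merge the conditional estimates in pairs, one qubit at a time.

The protocol of Theorem 2(b) omits step 0 and replaces the tree by one random product basis.

The recursion in step 2 follows Ref. [12]. We implement it with local classical shadows [15], whose variance was shown to be sublinear in the dimension in Ref. [16]. We include a short proof of the variance bound that we need (SM, Sec. IV).

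## III. Discussion

Entangling measurements and adaptation play different roles in pure state estimation. Entangling measurements remove an additive term of order $\Lambda$ from the asymptotic coefficient. Adaptation leaves that order, and the leading average constant, unchanged. Its benefit is in the sample size. At infidelity $1/\mathrm{poly}(n)$, adaptive single-qubit measurements match collective measurements to leading order, and nonadaptive ones cannot.

We have not optimized the constants. The proofs give a very large $C$ and a very small $\delta_0$. We determine the leading constant of the excess for the Haar average, but only its order in the worst case. The converse in Theorem 1 assumes that no party keeps quantum memory between copies. Joint local operations on many copies define a different problem [17].

# Supplementary Material

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Unmarked norms of matrices and tensors are Hilbert-Schmidt norms.

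## I. Fisher information of separable measurements

Refining a measurement can only help. We may therefore write any separable measurement as $d|v\rangle\langle v|\,d\nu(v)$, where $\nu$ is a probability measure on product unit vectors and $d\int|v\rangle\langle v|\,d\nu=\mathbb 1$. The outcome density is $p_\psi(v)=d|\langle v|\psi\rangle|^2$.

For the RPM, $\nu$ is the product Haar measure $\mu$, and

$$
\int(|v\rangle\langle v|)^{\otimes2}d\mu=\frac{\Lambda}{d^2}\,\Pi,\qquad \operatorname{tr}\Pi=\frac{d^2}{\Lambda}. \tag{S1}
$$

For $\xi\perp\psi$, put $t(v)=\langle v|\xi\rangle/\langle v|\psi\rangle$. The score in the direction $\xi$ is $2\operatorname{Re}t$, so $F(\xi)=4\,\mathbb E(\operatorname{Re}t)^2$. Define

$$
M=d\int\chi(v)\,v\otimes v\,d\nu,\qquad \chi(v)=\frac{\langle v|\psi\rangle}{\langle\psi|v\rangle},
$$

with $\chi=1$ where $p_\psi=0$. Completeness gives $\langle M,\psi\otimes x\rangle=\langle\psi|x\rangle$ for every vector $x$. Hence $M=\psi\otimes\psi+B$, with $B$ a symmetric tensor on $\psi^\perp$.

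Let $\mathcal B$ be the real symmetric operator on $\psi^\perp$ with quadratic form $\operatorname{Re}\langle B,\xi\otimes\xi\rangle$. Then

$$
2|\xi|^2+2\operatorname{Re}\langle B,\xi\otimes\xi\rangle=4d\int\big(\operatorname{Re}\,\bar\chi^{1/2}\langle v|\xi\rangle\big)^2d\nu .
$$

Thus $F\le2(\mathbb 1+\mathcal B)$, with equality if $p_\psi>0$ almost everywhere, as it is for the RPM.

The operator $\mathcal B$ is antilinear. By the Takagi decomposition its eigenvalues are $\pm\sigma_i$, where $\sigma_1,\dots,\sigma_{d-1}\in[0,1]$ are the singular values of $B$. This pairing also appears in Refs. [7,9]. For the RPM it gives

$$
\operatorname{tr}F^{-1}=d-1+\Delta(\psi),\qquad \Delta(\psi)=\sum_i\frac{\sigma_i^2}{1-\sigma_i^2}. \tag{S2}
$$

## II. Lower bound for separable protocols

This section proves Theorem 1(a).

### A. Pointwise bound

Since every $v$ is a product vector, $\Pi M=M$. Let $G$ be the component of $\Pi(\psi\otimes\psi)$ in $\psi^\perp\otimes\psi^\perp$. Then

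$$
1=\langle M,\Pi(\psi\otimes\psi)\rangle=P+\langle B,G\rangle,\qquad \|G\|^2\le P-P^2 .
$$

Set $b=1/P-1$ and $B_*=G/P$, so that $\langle B,B_*\rangle=b$ and $\|B_*\|^2\le b$. Note that $b<d-1$, because $P\ge2^{1-n}$.

Let $T=\mathbb 1-\mathcal B_*$, where $\mathcal B_*$ is the operator associated with $B_*$. It depends smoothly on $\psi$ and does not depend on the measurement. A product of an odd number of antilinear operators has zero real trace, and $\operatorname{tr}\mathcal B\mathcal B_*=2\operatorname{Re}\langle B,B_*\rangle$. Therefore $\operatorname{tr}T=2(d-1)$ and

$$
\operatorname{tr}(TFT)\le2\big[2(d-1)+2\|B_*\|^2-4b\big]\le4(d-1-b). \tag{S3}
$$

The Cauchy-Schwarz inequality $(\operatorname{tr}T)^2\le\operatorname{tr}(TFT)\operatorname{tr}F^{-1}$ now yields

$$
\operatorname{tr}F^{-1}\ge\frac{(d-1)^2}{d-1-b}\ge d-1+b .
$$

### B. Arbitrary estimators and adaptation

We use the van Trees method [18] on projective space. The record has density $\prod_t p_\psi(v_t)$ with respect to a law that does not depend on $\psi$. Its score $S$ is a sum of $N$ martingale differences, and Eq. (S3) applies to the conditional covariance of each. Averaging over $\psi$ gives

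$$
\mathbb E|TS|^2\le4N(d-1-\langle b\rangle).
$$

Let $\zeta=\frac12\nabla_\psi I(\psi,\hat\psi)$, so that $|\zeta|^2=I(1-I)\le I$. At $\psi=\hat\psi$ the field $\zeta$ vanishes and its derivative is the identity. Smoothness and compactness give $\operatorname{div}(T\zeta)=\operatorname{tr}T+O(\sqrt I)$, with a constant depending only on the dimensions.

Integration by parts gives $\mathbb E\langle\zeta,TS\rangle=-\mathbb E\operatorname{div}(T\zeta)$. By Cauchy-Schwarz,

$$
2(d-1)-O\big(\langle\bar I\rangle^{1/2}\big)\le\big[4N\langle\bar I\rangle(d-1-\langle b\rangle)\big]^{1/2}.
$$

Hence $\liminf N\langle\bar I\rangle\ge d-1+\langle b\rangle$. Finally, Eq. (S1) gives

$$
\langle P\rangle=\frac{2\operatorname{tr}\Pi}{d(d+1)}=\frac{2d}{(d+1)\Lambda},
$$

and $\langle1/P\rangle\ge1/\langle P\rangle$ completes the proof. ∎

For $n\ge2$ the excess $\frac{d+1}{2d}\Lambda-1$ is at least $\Lambda/16$. This is immediate when $\Lambda\ge16/7$. The only other cases are the dimensions $(2,q)$ and $(3,3)$, where it equals $\frac{q-1}{8q}\Lambda$ and $\Lambda/9$.

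## III. The random product measurement

This section proves Theorem 1(b).

### A. Overlap of outcome distributions

**Lemma 1.** *The RPM outcome densities $p,p'$ of any two states of $m$ parties satisfy*

$$
\int\min(p,p')\,d\mu\ge\omega_m:=(\pi/4)^me^{-\sqrt m}.
$$

*Proof.* Let $z_1,z_2,\dots$ be independent and uniform on $[-1,1]$. We claim that, for all $x,y\ge0$,

$$
\int\min(xp,yp')\,d\mu\ge\mathbb E\min\Big(x\prod_{i\le m}(1+z_i),\;y\prod_{i\le m}(1-z_i)\Big). \tag{S4}
$$

First let $m=1$. By concavity we may take both states pure. They lie in a two-dimensional subspace, and the normalized projection of $v$ onto it is Haar distributed and independent of its length. So we may assume that the party is a qubit.

Let $r,r'$ be the two Bloch vectors. The left side of (S4) equals

$$
\tfrac12(x+y)-\tfrac12\mathbb E\big|x-y+|xr-yr'|\,z_1\big| .
$$

The expectation increases with $|xr-yr'|\le x+y$, so antipodal states give the minimum. This proves the case $m=1$.

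For general $m$, condition on the first outcome and apply the inductive hypothesis to the two conditional states. Then apply the case $m=1$ to the first party, for each fixed value of $z_2,\dots,z_m$.

Now put $x=y=1$ and $w_i=\operatorname{artanh}z_i$. The minimum in (S4) equals $e^{-|\sum w_i|}\prod_i\sqrt{1-z_i^2}$, and $\mathbb E\sqrt{1-z_i^2}=\pi/4$. Under the law weighted by this product, the $w_i$ are independent with density proportional to $\operatorname{sech}^3w$. They have mean zero and variance $\pi^2/4-2<1$. Jensen's inequality finishes the proof. ∎

Write $v=(v_A,v_{A^c})$ for a set $A$ of $m$ parties. Norms of functions below are taken in $L^2(p_\psi\,d\mu)$.

**Lemma 2.** *If $f$ is a centered function of $v_{A^c}$ and $g$ is any function of $v_A$, then $\|f-g\|^2\ge\omega_m\|f\|^2$.*

*Proof.* We reduce to pairs of inputs, as in Ref. [19]. It suffices to treat real $f\ne0$ and real $g$. Given $v_{A^c}=y$, the outcome $v_A$ has the density $p_y$ of an $m$-party state. Put $\Phi(y)=\int p_y\,(f(y)-g)^2d\mu$.

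Let $y,y'$ be independent, and abbreviate $f=f(y)$ and $f'=f(y')$. Since $f$ is centered,

$$
\mathbb E\Phi\ge\frac{1}{\mathbb Ef_+}\,\mathbb E\Big[\mathbf 1_{f>0>f'}\big(|f'|\Phi(y)+f\,\Phi(y')\big)\Big].
$$

The same formula holds with equality when $\Phi$ is replaced by $f^2$. On the event $f>0>f'$, the expression $|f'|(f-g)^2+f(f'-g)^2$ is smallest at $g=0$. Lemma 1 therefore gives

$$
|f'|\Phi(y)+f\,\Phi(y')\ge\omega_m\big(|f'|f^2+ff'^2\big),
$$

and the claim follows. ∎

### B. The smallest Fisher eigenvalue

**Lemma 3.** *For $n$ parties, any $\psi$ and any $\xi\perp\psi$,*

$$
\|t\|^2\le\kappa_n\|\operatorname{Re}t\|^2,\qquad \kappa_n=(4/\pi)^ne^{10\sqrt n}.
$$

*Proof.* For $n=1$, the tensor $B$ is invariant under the unitary that fixes $\psi$ and multiplies $\psi^\perp$ by $i$. This unitary sends $B$ to $-B$. So $B=0$ and $\|t\|^2=2\|\operatorname{Re}t\|^2$.

For $n\ge2$ we use a two-block recursion of the kind familiar from spin systems [20]. Choose $|A|=\lfloor n/2\rfloor$ and write $t_A=\mathbb E[t\mid v_A]$.

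Given $v_A$, the function $t-t_A$ is the centered amplitude ratio of a conditional pure state on $A^c$. The inductive hypothesis gives

$$
\|t-t_A\|^2\le\kappa_{|A^c|}\|\operatorname{Re}(t-t_A)\|^2\le\kappa_{|A^c|}\|\operatorname{Re}t\|^2, \tag{S5}
$$

and the same holds with $A$ and $A^c$ exchanged.

By Lemma 2, the centered functions of $v_A$ and those of $v_{A^c}$ form subspaces at an angle $\theta$ with $\sin^2\theta\ge\omega_{|A|}$. The function $t$ is centered. Its angles $\theta_1,\theta_2\in[0,\pi/2]$ to the two subspaces satisfy $\theta_1+\theta_2\ge\theta$, so $\sin\theta_1+\sin\theta_2\ge\sin\theta$. That is,

$$
\sqrt{\omega_{|A|}}\,\|t\|\le\|t-t_A\|+\|t-t_{A^c}\|\le2\sqrt{\kappa_{\lceil n/2\rceil}}\,\|\operatorname{Re}t\| .
$$

It remains to check that $4\kappa_{\lceil n/2\rceil}/\omega_{\lfloor n/2\rfloor}\le\kappa_n$. This follows from $\lceil n/2\rceil\le2n/3$ and

$$
\ln4+\sqrt{n/2}+10\sqrt{2n/3}\le10\sqrt n\qquad(n\ge2). \qquad ∎
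$$

### C. Counting the small eigenvalues

For a set $A$ of parties, let $d_A$ and $\Lambda_A$ be the corresponding products. Let $\psi_v$ be the normalized conditional state $\langle v_A|\psi\rangle/|\langle v_A|\psi\rangle|$. Then $t_A$ satisfies

$$
\mathbb E\,t_A^2=\langle M_A,\xi\otimes\xi\rangle,\qquad M_A=d_A\int(v_A\otimes\psi_v)^{\otimes2}\,d\mu(v_A).
$$

For any tensor $Z$, Cauchy-Schwarz and Eq. (S1) on $A$ give

$$
|\langle M_A,Z\rangle|^2\le d_A^2\int\|\langle v_A\otimes v_A|Z\rangle\|^2d\mu\le\Lambda_A\|Z\|^2 .
$$

Thus $\|M_A\|^2\le\Lambda_A$. Taking $A$ to be all the parties gives $\sum_i\sigma_i^2\le\Lambda$.

Now let $A$ omit $l\ge1$ parties, so that $\Lambda_A\le(3/4)^l\Lambda$. We use the first inequality in (S5), together with $\kappa_l\ge2$ and $\|t-t_A\|^2=|\xi|^2-\|t_A\|^2$:

$$
\tfrac14F(\xi)\ge\|\operatorname{Re}t_A\|^2+\kappa_l^{-1}\|t-t_A\|^2\ge\kappa_l^{-1}\big(|\xi|^2+\operatorname{Re}\langle M_A,\xi\otimes\xi\rangle\big).
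$$

The form $\operatorname{Re}\langle M_A,\xi\otimes\xi\rangle$ has at most $4\Lambda_A$ eigenvalues below $-1/2$. Put $y_i=1/(1-\sigma_i)$. The min-max principle yields

$$
\#\{i:y_i>\kappa_l\}\le4(3/4)^l\Lambda .
$$

Lemma 3 shows that this set is empty for $l\ge n$. Hence, for every $j\ge1$,

$$
\sum_{y_i>\kappa_j}y_i\le4\Lambda\sum_{l\ge j}\kappa_{l+1}(3/4)^l\le C(0.96)^j\Lambda, \tag{S6}
$$

because $3/\pi<0.96$. Taking $j=1$ in Eq. (S2) gives, for every state,

$$
\Delta(\psi)\le\kappa_1\sum_i\sigma_i^2+C\Lambda\le C\Lambda . \tag{S7}
$$

### D. The Haar average

Write $\psi=\gamma/|\gamma|$, with $\gamma$ a standard complex Gaussian vector, and put $Z_v=\langle v|\gamma\rangle$. Then

$$
\chi(v)=Z_v/\bar Z_v=\tfrac12Z_v^2+R_v .
$$

The first term is the projection of $\chi$ onto the Hermite polynomials of degree two. By phase covariance, $R_v$ involves only the complex Hermite polynomials of bidegree $(k+2,k)$ with $k\ge1$. Also $\mathbb E|R_v|^2=1/2$. Mehler's formula gives

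$$
\mathbb E\,R_v\bar Z_w^2=0,\qquad|\mathbb E\,R_v\bar R_w|\le\tfrac12|\langle v|w\rangle|^4 .
$$

Split $M=M'+M''$ accordingly. The two parts are orthogonal in mean, and $M'=\frac{\Lambda}{2d}\Pi(\gamma\otimes\gamma)$. We obtain

$$
\mathbb E\|M'\|^2=\frac\Lambda2,\qquad
\mathbb E\|M''\|^2\le\frac{d^2}2\iint|\langle v|w\rangle|^6d\mu\,d\mu=\frac\Lambda2\prod_i\frac3{q_i+2}\le\frac\Lambda2\Big(\frac34\Big)^n .
$$

Next we bound the Schatten 4-norm of $M'$. As a matrix,

$$
M'=\frac12\sum_{a,b}\gamma_a\gamma_bY_{ab},\qquad Y_{ab}=\bigotimes_i\frac{|a_i\rangle\langle b_i|+|b_i\rangle\langle a_i|}{q_i+1}.
$$

Wick's formula for $\mathbb E\operatorname{tr}(M'M'^\dagger)^2$ has 24 pairings, and each factorizes over the parties.

- In eight pairings, both indices of each $M'$ are matched to the same $M'^\dagger$. For one party, $\sum_{ab}Y_{ab}^2=\frac2{q+1}\mathbb 1$, so the factor is $4q/(q+1)^2\le1$.
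- In the other sixteen, the factor is $\sum\operatorname{tr}(Y_{ab}Y_{bc}Y_{ce}Y_{ea})=\operatorname{tr}X^4/(q+1)^4$. Here $X=\sum_{ab}(|aa\rangle\langle bb|+|ab\rangle\langle ba|)$ has one eigenvalue $q+1$ and $q^2-1$ eigenvalues $\pm1$. The factor is therefore $1+(q-1)/(q+1)^3\le28/27$.

Consequently $\mathbb E\|M'\|_4^4\le2(28/27)^n$.

Mirsky's inequality [21] states that the ordered singular values $s_i$ of $M$ and $s_i'$ of $M'$ satisfy $\sum_i(s_i-s_i')^2\le\|M''\|^2$. Either $s_i\le2s_i'$, or $s_i^4\le s_i^2\le4(s_i-s_i')^2$, since $s_i\le1$. So

$$
\sum_i\sigma_i^4\le16\|M'\|_4^4+4\|M''\|^2 .
$$

From Eqs. (S2) and (S6),

$$
\Delta\le\sum_i\sigma_i^2+\kappa_j\sum_i\sigma_i^4+C(0.96)^j\Lambda .
$$

Choose $j=\lceil n/2\rceil$. Since $\Lambda\ge(4/3)^n$ and $\sqrt{4/\pi}\cdot\frac{28}{27}<\frac43$, we conclude that, for some $c<1$,

$$
\langle\Delta\rangle\le\big(\tfrac12+Cc^n\big)\Lambda . \tag{S8}
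$$

### E. Attaining the Cramér-Rao value

We use a regularized one-step estimator. In this subsection, implicit constants depend on the dimensions and on a parameter $\varepsilon>0$.

Let $s_\phi(v)\in\phi^\perp$ be the gradient of $p_\phi(v)$. In real coordinates, define

$$
F_\varepsilon(\phi)=\int\frac{s_\phi s_\phi^{\mathsf T}}{p_\phi+\varepsilon}\,d\mu,\qquad g_\phi=\frac{F_\varepsilon(\phi)^{-1}s_\phi}{p_\phi+\varepsilon}.
$$

The matrix $F_\varepsilon$ is smooth, and it is positive definite by Lemma 3. So $g_\phi$ is uniformly bounded. Moreover, $\mathbb E_\phi|g_\phi|^2\le r_\varepsilon(\phi):=\operatorname{tr}F_\varepsilon(\phi)^{-1}$.

Use $\lceil N^{2/3}\rceil$ outcomes to average the bounded unbiased estimator $\bigotimes_i[(q_i+1)|v_i\rangle\langle v_i|-\mathbb 1]$ of $|\psi\rangle\langle\psi|$. Let $\phi$ be a top eigenvector of this average. Up to a phase, $\psi=\sqrt{1-|\xi|^2}\,\phi+\xi$, with $\xi\perp\phi$ and $\mathbb E|\xi|^4=O(N^{-4/3})$.

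Let $\hat\xi$ be the average of $g_\phi-\mathbb E_\phi g_\phi$ over the remaining $N_2$ outcomes, and output $\hat\psi\propto\phi+\hat\xi$. Uniformly in $v$,

$$
p_\psi=p_\phi+s_\phi^{\mathsf T}\xi+O(|\xi|^2).
$$

Given $\phi$, the estimate $\hat\xi$ therefore has mean $\xi+O(|\xi|^2)$ and total variance at most $[r_\varepsilon(\psi)+O(|\xi|)]/N_2$. Since $I\le|\psi-\phi-\hat\xi|^2$, we obtain, uniformly in $\psi$,

$$
N\bar I(\psi)\le r_\varepsilon(\psi)+O(N^{-1/3}).
$$

As $\varepsilon\downarrow0$, the continuous functions $r_\varepsilon$ decrease to $d-1+\Delta$. Their averages converge by monotone convergence. Their suprema converge because the sets $\{r_\varepsilon\ge x\}$ are compact and nested. Letting $\varepsilon\to0$ slowly with $N$, Eqs. (S7) and (S8) prove Theorem 1(b). ∎

## IV. Finite samples

This section proves Theorem 2(a) and (b).

### A. Variance of local shadows

**Lemma 4.** *Apply the RPM to a $j$-qubit pure state $a$, and put $\hat\rho=\bigotimes_i(3|v_i\rangle\langle v_i|-\mathbb 1)$. Then $\mathbb E\hat\rho=|a\rangle\langle a|$, and every matrix $O$ satisfies*

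$$
\mathbb E|\operatorname{tr}O^\dagger\hat\rho|^2\le(7/4)^j\|O\|^2 .
$$

*Proof.* Unbiasedness follows from Eq. (S1). Let $X_0=\mathbb 1,X_1,X_2,X_3$ be the Pauli matrices, and regard $O$ as a vector in the orthonormal basis $(X_k/\sqrt2)^{\otimes j}$. Integrating over each Bloch sphere, the second moment is $\langle O\otimes a|W^{\otimes j}|O\otimes a\rangle$, where

$$
W=\frac12\begin{pmatrix}\mathbb 1&X_1&X_2&X_3\\X_1&3&0&0\\X_2&0&3&0\\X_3&0&0&3\end{pmatrix}.
$$

The eigenvalues of $W$ are $0$, $3/2$ and $2$. The last eigenspace is the range of $V=\sum_{k=0}^3|k\rangle\otimes X_k$, and $V^\dagger V=4$. Hence $0\le W\le\frac32+\frac18VV^\dagger$.

For one qubit, $V^\dagger(O\otimes a)=\sqrt2\,Oa$. For a set $A$ of qubits, write $O=\sum_iO_i\otimes E_i$, with $O_i$ acting on $A$ and the $E_i$ orthonormal. Then

$$
\|(V^\dagger)^{\otimes A}(O\otimes a)\|^2=2^{|A|}\sum_i|(O_i\otimes\mathbb 1)a|^2\le2^{|A|}\|O\|^2 .
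$$

Expanding the tensor power gives the factor $(\frac32+\frac28)^j$. ∎

### B. Merging conditional states

A *tree* assigns a basis $e_{x0},e_{x1}$ of the next qubit to each outcome string $x$. Let $\psi_x$ be the unnormalized conditional state after the outcomes $x$, and let $p_x=|\psi_x|^2$. A *level-$j$ measurement* follows the tree on the first $n-j$ qubits and applies the RPM to the last $j$.

Given unit vectors $\phi_x$ for the strings of length $n-j$, define the loss

$$
L_j=\sum_{|x|=n-j}\big(p_x-|\langle\phi_x|\psi_x\rangle|^2\big).
$$

In particular, $L_n$ is the infidelity.

**Lemma 5.** *Given estimates at level $k$, a further $N_g\ge2n$ copies, measured at levels fixed in advance, give an estimate with*

$$
\sqrt{\mathbb EL_n}\le\sqrt{\mathbb EL_k}+C(7/8)^{k/2}\sqrt{d/N_g}.
$$

*Proof.* Measure $N_j=\lceil N_g/(4(j-k)^2)\rceil$ copies at each level $j>k$. These numbers sum to at most $N_g$.

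Fix a string $x$ at level $j$ with $p_x>0$. The vectors $f_s=e_{xs}\otimes\phi_{xs}$, for $s=0,1$, are orthonormal. Let $a$ be the projection of $\psi_x$ onto their span. Then $\ell=p_x-|a|^2$ is the sum of the losses at $x0$ and $x1$.

Sum the shadows $\hat\rho$ of the copies with outcome $x$, divide by $N_j$, and compress to this span. Call the result $H$. Conditionally on the lower levels, $\mathbb EH=aa^\dagger$. Lemma 4, applied to the four entries, shows that

$$
s^2:=\frac{2\|H-aa^\dagger\|^2}{p_x}\quad\text{satisfies}\quad\mathbb Es^2\le\frac{8(7/4)^j}{N_j}.
$$

Let $\phi_x$ be a top eigenvector of $H$, at angle $\vartheta$ from $a$. The loss at $x$ is $\ell+\lambda$, where $\lambda=|a|^2\sin^2\vartheta$. Comparing the values of $H$ at $\phi_x$ and at $a/|a|$ gives

$$
|a|^2\sin^2\vartheta\le\sqrt2\,\|H-aa^\dagger\|\sin\vartheta .
$$

Hence $\lambda|a|^2\le s^2(|a|^2+\ell)$. If $\lambda>s^2$, then $(\lambda-s^2)^2\le(\lambda-s^2)|a|^2\le s^2\ell$. In every case,

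$$
\sqrt{\ell+\lambda}\le\sqrt\ell+s .
$$

Minkowski's inequality over the $2^{n-j}$ strings and the randomness yields

$$
\sqrt{\mathbb EL_j}\le\sqrt{\mathbb EL_{j-1}}+\sqrt{8d(7/8)^j/N_j}.
$$

Summing over $j>k$ proves the lemma. ∎

For $k=0$ the conditional states are scalars and $L_0=0$. Any tree then gives $\bar I\le Cd/N_g$. This supplies the preliminary estimate.

### C. Estimating the conditional states

Fix a small $\delta>0$. Choose $k$ so large that the coefficient $C(7/8)^{k/2}$ in Lemma 5 is at most $\delta^{3/2}$, and so that the worst-case coefficient in Theorem 1(b) for $k$ qubits is below $(1+\delta)2^k$.

There is then an $m_0$ such that any $m\ge m_0$ RPM outcomes estimate every $k$-qubit pure state with mean infidelity at most $(1+\delta)2^k/(m+1)$. Both $k$ and $m_0$ depend only on $\delta$.

Measure $N_b$ copies at level $k$. The number $m_x$ of copies with outcome $x$ is binomial, with mean $u_x=N_bp_x$. It satisfies

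$$
p_x\,\mathbb E\frac1{m_x+1}\le\frac1{N_b},\qquad\Pr(m_x<m_0)\le e^{m_0-u_x/2}.
$$

Bounding the infidelity by one when $m_x<m_0$, we find

$$
\mathbb EL_k\le\frac d{N_b}\Big[1+\delta+e^{m_0}\,\mathbb E\operatorname{avg}_x\big(u_xe^{-u_x/2}\big)\Big],
$$

where $\operatorname{avg}_x$ is the uniform average over the $2^{n-k}$ strings.

We always have $ue^{-u/2}\le1$. Choose $u_0$ such that $ue^{-u/2}\le\delta e^{-m_0}$ for $u\ge u_0$. Suppose that the following condition holds:

$$
\text{the expected fraction of strings with }u_x<u_0\text{ is at most }\delta e^{-m_0}. \tag{S9}
$$

Then $\mathbb EL_k\le(1+3\delta)d/N_b$. Taking $N_g=\lfloor\delta N\rfloor$ and $N_b\ge(1-2\delta)N$ in Lemma 5 gives $\bar I\le(1+C\delta)d/N$. After rescaling $\delta$, it only remains to verify (S9).

*Adaptive tree.* Use $\lfloor\delta N\rfloor$ copies to obtain $\tilde\psi$, with mean infidelity at most $Cd/(\delta N)$. At each node, choose a basis unbiased to an eigenbasis of the next qubit's conditional state in $\tilde\psi$. Then $|\tilde\psi_x|^2=2^k/d$ for every string $x$ of length $n-k$. Moreover,

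$$
\sum_x\big(|\psi_x|-|\tilde\psi_x|\big)^2\le2I(\psi,\tilde\psi).
$$

So at most a fraction $8I(\psi,\tilde\psi)$ of the strings have $p_x<2^k/(4d)$. Condition (S9) follows once $N/d$ exceeds a constant depending on $\delta$. This proves Theorem 2(a).

*Random product basis.* For a uniformly random $x$, the measured vectors $v_i$ are independent and Haar distributed. We have $p_x=\prod_i\langle v_i|\rho_i|v_i\rangle$, where the qubit state $\rho_i$ depends only on the earlier vectors.

Given the past, each factor is a convex combination of $U$ and $1-U$, with $U$ uniform on $[0,1]$. The functions $-\ln$ and $\ln^2$ are convex on $(0,1]$. The negative logarithm of each factor therefore has conditional mean at most $1$ and conditional second moment at most $2$. Chebyshev's inequality for the resulting martingale gives

$$
\Pr\big(p_x<e^{-n-s}\big)\le2n/s^2 .
$$

Taking $s^2=2ne^{m_0}/\delta$ verifies (S9) whenever $N_b\ge u_0e^{n+s}$. This proves Theorem 2(b). ∎

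## V. Lower bound without adaptation

This section proves Theorem 2(c). We keep the remainder in the van Trees inequality and bound it by a second-order argument in the spirit of Refs. [22,23].

### A. The prior

Condition on the randomness of the protocol. Copy $t$ is then measured with a fixed measure $\nu_t$ on product vectors.

Draw a Haar-random product state $a$ and reveal it to the estimator. Let $Q$ be the projector onto $a^\perp$. For a large absolute constant $\alpha$, to be fixed below, put

$$
\tau^2=\alpha/N,\qquad\eta=d\tau^2,\qquad\psi_z=\frac{a+z}{\sqrt{1+|z|^2}},
$$

where $z\in a^\perp$ is complex Gaussian with covariance $\tau^2Q$. Choosing $C_0$ large makes $\eta$ and $\tau$ small. It also makes $n$ large, because $C_02^n\le e^n$.

Call $v$ *dark* if $|\langle v|a\rangle|^2\le\tau^2$. For a fixed product vector $v$, the variable $-\ln|\langle v|a\rangle|^2$ is a sum of $n$ independent unit exponentials. Since $N\le e^n$, the central limit theorem shows that $v$ is dark with probability at least $1/3$ over $a$.

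Given $\hat\psi$, set $\hat z=z'$ if $\hat\psi=\psi_{z'}$ up to a phase with $|z'|^2\le8\eta$. Otherwise set $\hat z=0$. We claim that, for $|z|^2\le2\eta$,

$$
|\hat z-z|^2\le(1+8\eta)^2I(\psi_z,\hat\psi).
$$

In the first case this follows from $I(\psi_z,\psi_{z'})\ge|z-z'|^2/[(1+|z|^2)(1+|z'|^2)]$. In the second, the triangle inequality for angles gives

$$
\sqrt I\ge\sin\big(\arctan\sqrt{8\eta}-\arctan\sqrt{2\eta}\big)\ge\frac{\sqrt{2\eta}}{1+8\eta}.
$$

For $|z|^2>2\eta$ we have $|\hat z-z|^2\le9|z|^2\le18(|z|^2-\mathbb E|z|^2)^2/\eta$, and $\operatorname{Var}|z|^2\le\eta^2/d$. Thus

$$
\mathbb E|\hat z-z|^2\le(1+8\eta)^2\sup_\psi\bar I(\psi)+18\alpha/N . \tag{S10}
$$

### B. The van Trees remainder

The derivative in $\bar z$ of the joint log-density is

$$
S=-\frac z{\tau^2}+\sum_tu_t,\qquad u_t=\frac{Qv_t}{\langle a+z|v_t\rangle}-\frac z{1+|z|^2}.
$$

At fixed $z$, the $u_t$ are independent and centered. Completeness gives $\mathbb E_z|u_t|^2\le d-1$, and $\mathbb E_z|\langle\xi|u_t\rangle|^2\le1$ for every unit vector $\xi$.

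Put $N'=N(1+1/\alpha)$. Then $\mathbb E|S|^2\le(d-1)N'$, and integration by parts gives $\mathbb E\langle\hat z-z|S\rangle=d-1$. Expanding the square,

$$
\mathbb E|\hat z-z|^2\ge\frac{d-1}{N'}+\mathbb E|R|^2,\qquad R=\hat z-z-\frac S{N'} . \tag{S11}
$$

At fixed $z$, consider the first two orders of the Hoeffding decomposition [24] of $\hat z$:

$$
h_t(v)=\mathbb E_z[\hat z\mid v_t=v]-\mathbb E_z\hat z,
$$

$$
h_{tt'}(v,v')=\mathbb E_z[\hat z\mid v_t=v,v_{t'}=v']-h_t(v)-h_{t'}(v')-\mathbb E_z\hat z .
$$

These are defined by integrating out the other outcomes, and they are smooth in $z$. Orthogonality of the decomposition gives

$$
\mathbb E_z|R|^2\ge\sum_t\mathbb E_z|h_t-u_t/N'|^2+\sum_{t<t'}\mathbb E_z|h_{tt'}|^2 .
$$

The second-order terms control how fast $h_t$ varies with $z$. For a unit direction $\xi$, let $s_t=2\operatorname{Re}\langle\xi|u_t\rangle$ be the score, so that $\mathbb E_zs_t^2\le4$. Differentiating the definition of $h_t$ at fixed $v$ gives

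$$
\partial_\xi h_t(v)=\sum_{t'\ne t}\mathbb E_z\big[h_{tt'}(v,v_{t'})s_{t'}\big]-\mathbb E_z[h_ts_t].
$$

Write $|\nabla h_t|=\sup_{|\xi|=1}|\partial_\xi h_t|$. By Cauchy-Schwarz,

$$
|\nabla h_t(v)|^2\le8N\sum_{t'\ne t}\mathbb E_z|h_{tt'}(v,v_{t'})|^2+8\,\mathbb E_z|h_t|^2 .
$$

Also $\sum_t\mathbb E_z|h_t|^2\le\mathbb E_z|\hat z|^2\le8\eta$. Combining these bounds,

$$
\mathbb E|R|^2\ge\sum_t\mathbb E\,J_t-\frac{4\eta}N,\qquad J_t=\Big|h_t-\frac{u_t}{N'}\Big|^2+\frac{|\nabla h_t|^2}{16N}. \tag{S12}
$$

### C. Contribution of the dark outcomes

Fix $t$ and a dark $v$. Then $|Qv|^2\ge1/2$. Put $e=Qv/|Qv|$ and introduce the coordinate

$$
y=\frac{\langle v|a+z\rangle}{|Qv|}=\langle e|z\rangle+y_0,\qquad|y_0|^2\le2\tau^2 .
$$

Fix the component $z_\perp$ of $z$ orthogonal to $e$. Consider a circle $y=re^{i\theta}$ with $r\le\tau$. On it,

$$
\langle e|u_t\rangle=\frac{e^{i\theta}}r-\frac{\langle e|z\rangle}{1+|z|^2},
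$$

and the last term has modulus at most $3\tau$. For small $\tau$, the first Fourier coefficient $\hat u$ of this function therefore satisfies $|\hat u|\ge1/(2r)$.

Let $\hat h$ be the first Fourier coefficient of $N'\langle e|h_t\rangle$. The $\theta$-derivative of this function has modulus at most $rN'|\nabla h_t|$. Parseval's identity, followed by minimization over $\hat h$, gives

$$
N'^2\int_0^{2\pi}J_t\,\frac{d\theta}{2\pi}\ge|\hat h-\hat u|^2+\frac{|\hat h|^2}{16Nr^2}\ge\frac1{4r^2(1+16Nr^2)} .
$$

We now restore the weights, using three facts.

- The event $|z_\perp|^2\le1/2$ has probability at least $1/2$. On this event, $|z|^2\le1$ throughout the disc $r\le\tau$.
- The prior density of $y$ on this disc is at least $e^{-6}/(\pi\tau^2)$.
- The outcome density of $v$ with respect to $\nu_t$ is $d|Qv|^2r^2/(1+|z|^2)\ge dr^2/4$.

Integrating over the dark vectors, we obtain, for fixed $a$,

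$$
\mathbb E\,J_t\ge\nu_t(\text{dark})\,\frac{c\,d}{N^2\tau^2}\int_0^\tau\frac{2r\,dr}{1+16Nr^2}\ge\nu_t(\text{dark})\,\frac{c\,d}{N^2}\,\frac{\ln\alpha}\alpha .
$$

The average of $\nu_t(\text{dark})$ over $a$ is at least $1/3$. Equations (S10)–(S12), averaged over $a$ and over the randomness of the protocol, therefore give

$$
(1+8\eta)^2\sup_\psi\bar I(\psi)\ge\frac dN\Big[1+\frac{c\ln\alpha-1}\alpha-\frac{23\alpha}d\Big].
$$

Fix $\alpha$ so that $c\ln\alpha\ge4$. Then take $C_0$ large enough that $\eta\le\alpha/C_0$ and $\alpha/d$ are negligible compared with $1/\alpha$. We conclude that $\sup_\psi\bar I(\psi)\ge(1+1/\alpha)\,d/N$, which is Theorem 2(c) with $\delta_0=1/\alpha$. ∎
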